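\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Collecting Coded Coupons:\\ A Proof by Counting Visited Collections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When network coding is confined to randomly scheduled generations, the receiver becomes a coupon collector who needs several copies of each coupon. For independent uniform sampling of $n$ coupons, Li, Soljanin and Spasojevi\'c expressed as a single integral the expected time until, for every $j$, at least $k_j$ coupons have been drawn at least $m_j$ times each. We give a simpler proof of their theorem in its full generality. The waiting time is the number of incomplete collections that the collector passes through, and the probability of passing through a given collection is the integral of a product of Poisson weights. The proof uses only linearity of expectation, the multinomial formula and Euler's integral for the factorial. It needs neither the symbolic operator of the original proof nor an embedding in a Poisson process.
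\end{abstract}

\section{Introduction}

A receiver that downloads randomly chosen pieces of a file wastes many transmissions on pieces it already has. Random linear coding removes most of this waste, but decoding a large file as one linear system is expensive. A common compromise is to split the file into \emph{generations} and to code within each of them. If generations are scheduled at random, the receiver is again collecting coupons, and now needs many copies of each. This is the \emph{double Dixie cup}, or \emph{collector's brotherhood}, problem.

Newman and Shepp \cite{ns} found the expected time to collect $m$ copies of each of $n$ equally likely coupons. Flajolet et al.\ \cite{fgt} used exponential generating functions to treat $m$ copies of any $k$ coupons. Li et al.\ \cite{lss} allowed any number of such requirements at once. Their formula, \cite[Thm.~2]{lss}, is Theorem~\ref{thm:main} below. Both in \cite{lss} and in the journal version \cite{lssj}, it is derived by the symbolic method of \cite{ns}. Tail probabilities are encoded by an operator that deletes monomials in $n$ variables. Euler's integral then turns their sum into the image of an exponential, which is expanded again to identify the deleted terms.

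The simplest earlier route that we know is Poisson embedding, developed for urn problems by Holst \cite{holst}. Doumas and Papanicolaou \cite[Sec.~1.1]{dp} present it for the double Dixie cup problem, and it remains the starting point of recent work \cite[Sec.~2]{long}. It adapts readily to Theorem~\ref{thm:main}. One places the samplings at the arrivals of a Poisson process, and invokes the splitting theorem to make the coupons arrive independently. One then integrates the tail of the continuous completion time, and returns to discrete time by Wald's identity or by conditioning.

In this work, we replace these four steps by a count of the collections that the collector holds along the way. No collection occurs twice, so the expected waiting time is the sum, over incomplete collections, of the probability that each ever occurs. A one-line calculation writes this probability as the integral of a product over the coupons. The independence for which one usually builds a Poisson process can then be read off from the product.

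The ingredients are classical. Euler's integral is used for this problem in \cite{ns} and \cite{lss}, and we group the coupons by threshold as in \cite{lss}. Writing an absorption time as a sum of visits to states is standard for Markov chains \cite{ks}, and Abraham et al.\ \cite{afy} use the probabilities of reaching collections to compute moments by dynamic programming. Our Lemma~\ref{lem:visit} is an instance of the familiar fact that a walk and its continuous-time version have proportional Green functions. Our contribution is the short proof obtained by checking that instance directly and starting from it. We claim none of the resulting formulas as new.

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:throughput} states the lemma and the theorem and draws some consequences, and Sec.~\ref{sec:conclusion} concludes. The Appendix contains the entire proof.

\section{Generations and Collections}\label{sec:model}

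\subsection{Coding over a Unicast Link}

A file consists of $n$ disjoint generations, each of $h$ packets over $GF(q)$. Every transmission picks a generation uniformly and sends the combination of its packets given by a uniform coding vector in $GF(q)^h$. All choices are independent. A generation can be decoded once its received coding vectors span $GF(q)^h$. The coding vectors will matter only in Sec.~\ref{subsec:thru}.

\subsection{The Collector's Walk}

Regard the generations as $n$ coupons, sampled independently and uniformly. A \emph{collection} is a vector $w=(w_1,\dots,w_n)$ of nonnegative integers, where $w_u$ is the number of copies of coupon $u$. Its size is $|w|=w_1+\dots+w_n$. Let $X_t$ be the collection held after $t\ge0$ samplings. We say that $w$ is \emph{visited} if $X_t=w$ for some $t$. Since $|X_t|=t$, a collection $w$ can be visited only at time $|w|$.

\section{Throughput from Visited Collections}\label{sec:throughput}

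For $x\ge0$, with the convention $0^0=1$, put
\begin{equation}\label{eq:P}
P_x(w)=\prod_{u=1}^{n}e^{-x}\frac{x^{w_u}}{w_u!}.
\end{equation}
Each factor sums to $1$ over $w_u\ge0$. Thus $P_x$ is a probability distribution on collections, under which the $n$ coordinates are independent.

\begin{lemma}\label{lem:visit}
Under independent uniform sampling, every collection $w$ satisfies
\[
\Pr[w\textnormal{ is visited}]=n\int_0^\infty P_x(w)\,dx.
\]
\end{lemma}
\begin{IEEEproof}
The calculation is in the Appendix.
\end{IEEEproof}

\subsection{The Generalized Brotherhood Problem}

Write $S_m(x)=\sum_{0\le r<m}x^r/r!$, so that $S_0(x)=0$ and $S_\infty(x)=e^x$.

\begin{theorem}[Li, Soljanin and Spasojevi\'c \cite{lss}]\label{thm:main}
Fix integers $A\ge1$, $1\le k_1<\dots<k_A\le n$ and $m_1>\dots>m_A\ge1$, and set $m_0=\infty$, $m_{A+1}=0$. Sample $n$ coupons independently and uniformly. Let $W$ be the first time at which, for every $j=1,\dots,A$, at least $k_j$ coupons have at least $m_j$ copies each. Then
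\begin{equation}\label{eq:main}
E[W]=n\int_0^\infty\bigl\{e^{nx}-F(x)\bigr\}e^{-nx}\,dx,
\end{equation}
where
\[
F(x)=\sum\prod_{j=0}^{A}\binom{i_{j+1}}{i_j}
\bigl[S_{m_j}(x)-S_{m_{j+1}}(x)\bigr]^{i_{j+1}-i_j}
\]
and the sum is over all integer vectors $(i_0,\dots,i_{A+1})$ with $i_0=0$, $i_{A+1}=n$ and $k_j\le i_j\le i_{j+1}$ for $j=1,\dots,A$.
\end{theorem}
\begin{IEEEproof}
We sum Lemma~\ref{lem:visit} over the set $B$ of \emph{incomplete} collections, those that fail at least one of the $A$ requirements. This is done in the Appendix.
\end{IEEEproof}

For $A=1$, the binomial theorem reduces (\ref{eq:main}) to the uniform case of the formula in \cite{fgt}. Taking also $k=n$ gives the formula of \cite{ns}.

\begin{corollary}
Let $1\le k\le n$ and $m\ge1$. Under independent uniform sampling, the mean time until $k$ coupons have at least $m$ copies each is
\[
n\int_0^\infty\sum_{i=0}^{k-1}\binom{n}{i}
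\bigl[e^x-S_m(x)\bigr]^{i}S_m(x)^{n-i}e^{-nx}\,dx.
\]
\end{corollary}

\begin{remark}
The same proof gives the generating function in \cite[Thm.~4]{lssj}. For $0\le z\le1$, count each visited $w\in B$ with weight $z^{|w|}$, so that the total weight is $\sum_{0\le t<W}z^t$. Since $z^{|w|}P_x(w)=e^{-n(1-z)x}P_{xz}(w)$, Lemma~\ref{lem:visit} and equation (\ref{eq:PB}) of the Appendix give
\[
\sum_{t\ge0}\Pr[W>t]z^t
=n\int_0^\infty\bigl\{e^{nxz}-F(xz)\bigr\}e^{-nx}\,dx.
\]
\end{remark}

\subsection{Throughput}\label{subsec:thru}

Counting visits also accounts for linearly dependent coding vectors. Let $T$ be the number of packets received until all generations can be decoded. Let $r_s$ be the probability that $s$ independent uniform vectors span $GF(q)^h$. This is the probability that a uniform $h\times s$ matrix has independent rows, so $r_s=\prod_{k=0}^{h-1}(1-q^{k-s})$ for $s\ge h$, and $r_s=0$ for $s<h$. We recover the exact mean in \cite[Thm.~8]{lssj} for equal, uniformly scheduled generations.

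\begin{corollary}
For the scheme of Sec.~\ref{sec:model},
\[
E[T]=n\int_0^\infty\Bigl\{1-\Bigl(e^{-x}\sum_{s\ge h}r_s\frac{x^s}{s!}\Bigr)^{n}\Bigr\}\,dx.
\]
\end{corollary}
\begin{IEEEproof}
Draw in advance an infinite sequence of coding vectors for each generation. Call $w$ undecodable if, for some $u$, the first $w_u$ vectors of generation $u$ fail to span. This event has probability $1-\prod_u r_{w_u}$ and is independent of the walk. Since $T$ is the number of undecodable collections visited,
\[
E[T]=\sum_w\Bigl(1-\prod_{u=1}^n r_{w_u}\Bigr)\Pr[w\text{ is visited}].
\]
Insert Lemma~\ref{lem:visit}, move the nonnegative sum inside the integral, and factor it using (\ref{eq:P}).
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The generalized brotherhood formula for uniform sampling follows by adding up the probabilities of visiting the incomplete collections. The particular requirements enter only at the end, through one multinomial probability. The count applies equally to any goal that depends only on the collection and is preserved when coupons are added. For such a goal, what remains is to evaluate and integrate its failure probability under the product distribution (\ref{eq:P}).

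\appendix

\subsection*{Proof of Lemma~\ref{lem:visit}}
\noindent Let $t=|w|$, so that $w$ is visited exactly when $X_t=w$. By the multinomial formula and Euler's integral $\int_0^\infty x^te^{-nx}dx=t!/n^{t+1}$,
\[
\Pr[X_t=w]=\frac{t!\,n^{-t}}{w_1!\cdots w_n!}
=n\int_0^\infty\frac{x^te^{-nx}}{w_1!\cdots w_n!}\,dx.
\]
The integrand is $P_x(w)$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}
\noindent The collections $X_0,X_1,\dots$ are distinct. A requirement once met stays met, so $X_t$ lies in the set $B$ of incomplete collections exactly when $t<W$. Hence $W$ is the number of visited elements of $B$, and Lemma~\ref{lem:visit} gives
\begin{equation}\label{eq:count}
E[W]=\sum_{w\in B}\Pr[w\text{ is visited}]
=n\int_0^\infty P_x(B)\,dx.
\end{equation}
All terms are nonnegative, so neither interchange requires a finiteness assumption.

To evaluate $P_x(B)$, let $i_j$ be the number of coordinates of $w$ that are at least $m_j$. Then $0=i_0\le\dots\le i_{A+1}=n$, and exactly $i_{j+1}-i_j$ coordinates lie in $[m_{j+1},m_j)$, for $j=0,\dots,A$. Under $P_x$, the coordinates fall into these intervals independently, with probabilities $e^{-x}[S_{m_j}(x)-S_{m_{j+1}}(x)]$. By the multinomial formula, a given $(i_0,\dots,i_{A+1})$ therefore has probability
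\[
e^{-nx}\prod_{j=0}^{A}\binom{i_{j+1}}{i_j}
\bigl[S_{m_j}(x)-S_{m_{j+1}}(x)\bigr]^{i_{j+1}-i_j},
\]
since the binomial coefficients telescope to $n!/\prod_{j}(i_{j+1}-i_j)!$. A collection lies outside $B$ exactly when $i_j\ge k_j$ for $j=1,\dots,A$. Thus
\begin{equation}\label{eq:PB}
P_x(B)=1-e^{-nx}F(x),
\end{equation}
and (\ref{eq:count}) becomes (\ref{eq:main}).\hfill$\blacksquare$

\end{document}
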